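# Long-Term Fairness in Multi-Agent Selection with Distinct Score Distributions and Finite Applicant Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Admission and hiring decisions influence who applies in later rounds. Puranik, Guldogan, Madhow and Pedarsani (2024) proved that ranked institutions following their Multi-agent Fair-Greedy policy steer a shared applicant pool to a fairness target, provided that the two groups have identical score distributions and the pool is effectively infinite. We remove both assumptions. For any two score distributions with finite means and interval supports, and with institution-specific targets and fairness weights, we prove that the large-pool dynamics have a unique, globally attracting equilibrium. Under a mild regularity condition, convergence is geometric for constant step sizes, and a random pool of expected size $N$ settles within $O(\sqrt{\log N/N})$ of this equilibrium. We determine exactly when all institutions reach the fairness target, and exactly when the minority group is driven out. We then let applicants disagree about the ranking of the institutions. Large-pool convergence persists for arbitrary preference distributions under identical scores and a common target, and for logit preferences under distinct scores. Two examples mark the limits of these guarantees: an equilibrium can be unstable under non-logit preferences, or when there are three groups.

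## 1 Introduction

Selection rules in education and employment are applied year after year to a population that observes the outcomes and responds to them. A rule that looks fair in one round can therefore harm a group later (Liu et al., 2018), or gradually reduce its participation (Hashimoto et al., 2018). The same feedback can be useful, since a group that is admitted at a higher rate may send more applicants in the future.

Puranik et al. (2024) model this *positive reinforcement* with several ranked institutions that select from one pool. Under their Multi-agent Fair-Greedy (MFG) policy, each institution maximizes the average score of its admitted applicants, less a penalty for missing a target minority proportion $\alpha$. Their main result (Theorem 2 there) assumes identical score distributions and a pool large enough for sampling effects to be ignored. It states that the overall admission proportion lies between the applicant proportion and $\alpha$, that $\alpha$ is the only fixed point, and that the pool and all admission proportions converge to $\alpha$ under decaying step sizes.

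Measured scores seldom have the same distribution across groups. For distinct distributions, the earlier paper reports simulations that settle at a point depending on the fairness weight, without proving convergence or uniqueness. It also asks whether its conclusions change when applicants do not share one ranking of the institutions. This paper addresses both issues.

**Contributions.** Our results are as follows.

- We prove uniqueness and global attraction of the equilibrium for distinct score distributions, any number of institutions, and heterogeneous targets and weights (Theorem 1). We obtain convergence rates, and we treat finite random pools with integer admissions (Theorem 2).
- We locate the equilibrium. This gives a necessary and sufficient condition for all institutions to reach the target, and an exact threshold for the survival of the minority group (Theorem 3).
- We extend large-pool convergence to applicants with heterogeneous preferences (Theorem 4). We also show that stability can fail under general preferences (Proposition 1) and with three groups (Proposition 2).

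## 2 Related Work

The delayed effects of fairness constraints were studied for one step of feedback by Liu et al. (2018). Mouzannar et al. (2019) and Zhang et al. (2020) follow the qualification rates of groups facing a single decision-maker, and the latter give sufficient conditions for a unique equilibrium. More recently, Jabbari and Wang (2026) examine the price of fairness in repeated selection, and Pokharel et al. (2025) show how randomness in a finite population creates disparities between identical groups. These works track scores or qualifications, whereas we track the composition of a pool shared by several institutions.

Competition between institutions has mostly been analyzed in static models. We use the cutoff description of stable matchings due to Azevedo and Leshno (2016). Çelebi and Flynn (2023) consider authorities that trade scores against diversity. Kapur (2021) studies markets with one score and logit preferences, where demand can be inverted explicitly, and Appendix C uses an inversion of this kind.

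*Closest prior work:* The Fair-Greedy policy was introduced for one institution by Puranik et al. (2022) and for ranked institutions by Puranik et al. (2024). Both prove convergence for identical score distributions, and we know of no later convergence theorem for this model. The model and the formula for the derivative of the score reward are theirs. Their multi-agent proof rests on a closed form for the score-maximizing action, which is unavailable for distinct distributions. We instead compare the optimality conditions at two different pools, in the spirit of monotone comparative statics (Topkis, 1998). Our treatment of sampling noise uses standard ideas from stochastic approximation (Kushner and Yin, 2003).

## 3 Multi-Agent Selection with Distinct Score Distributions

Applicants belong to a minority group $g=0$ or a majority group $g=1$. Scores in group $g$ have distribution function $F_g$. We write $q_g(p)=F_g^{-1}(1-p)$ for the score at the boundary of the top fraction $p$ of the group. The function $q_g$ is nonincreasing, and we extend it to $p\in\{0,1\}$ by its possibly infinite limits. The following assumption holds throughout.

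**Assumption 1.** *Each score distribution has a finite mean, and its support is an interval. Equivalently, each $q_g$ is integrable and continuous on $(0,1)$.*

No relation between the two distributions is required, and atoms are allowed. Some condition of this kind is needed even for identical distributions. For instance, suppose that one institution admits a fraction $c$ of the pool, and that scores equal $1$ with probability $c$ and $0$ otherwise. With a small fairness weight, the institution admits exactly the top scorers, so every pool is a fixed point.

There are $K$ institutions, which select in the order $1,\dots,K$. Institution $k$ admits a fraction $c_k>0$ of the pool, and has a fairness weight $\lambda_k>0$ and a target $\alpha_k\in\mathbb R$. Put $C_k=c_1+\dots+c_k$ and $C=C_K<1$. The setting of Puranik et al. (2024) has $\lambda_k=\lambda$ and $\alpha_k=\alpha$.

**The MFG policy in a large pool.** Let $s\in(0,1)$ be the minority proportion in the pool, and $\pi^k$ the minority proportion admitted by institution $k$. Define

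$$x_k=\sum_{j\le k}c_j\pi^j,\qquad u_k=\frac{x_k}{s},\qquad v_k=\frac{C_k-x_k}{1-s},$$

with $x_0=u_0=v_0=0$. Thus $u_k$ and $v_k$ are the fractions of the two groups taken by the first $k$ institutions. Under the MFG policy, $\pi^k=\pi^k(s)$ is the action $a$ maximizing

$$\frac1{c_k}\left[s\int_{u_{k-1}}^{u}q_0(p)\,dp+(1-s)\int_{v_{k-1}}^{v}q_1(p)\,dp\right]-\lambda_k(a-\alpha_k)^2. \tag{1}$$

Here $u=u_{k-1}+c_ka/s$ and $v=v_{k-1}+c_k(1-a)/(1-s)$, and the constraints are $a\in[0,1]$ and $u,v\le1$. The weighted policy is $\pi^W=\sum_kc_k\pi^k/C=x_K/C$.

**The MFG policy in a finite pool.** Given the mean parameter $\theta_t$, the group sizes in round $t$ are independent, with $N^0_t\sim\mathrm{Poisson}(\theta_tN)$ and $N^1_t\sim\mathrm{Poisson}((1-\theta_t)N)$. Scores are drawn independently. Let $N_t=N_t^0+N_t^1$ and $s_t=N^0_t/N_t$.

Institution $k$ fills $\lfloor c_kN_t\rfloor$ seats from the top of the remaining applicants of each group. It chooses the integer split that maximizes its average score minus $\lambda_k(\pi_t^k-\alpha_k)^2$, with a fixed tie-breaking rule. The average may be computed from expected order statistics, as in Puranik et al. (2024), or from realized scores. Our results cover both versions. If some institution has no seat, the round is skipped and we put $\pi_t^k=s_t$, with $s_t=\theta_t$ for an empty pool.

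**Pool evolution.** Under pure positive reinforcement,

$$\theta_{t+1}=\left[\theta_t+\eta_t(\pi^W_t-s_t)\right]_\Theta, \tag{2}$$

where $[\cdot]_\Theta$ is the projection onto $\Theta=[\epsilon,1-\epsilon]$, $0<\epsilon<1/2$, and $\theta_0\in\Theta$. The step sizes are deterministic, with $\eta_t\in[0,1]$ and $\sum_t\eta_t=\infty$. In the large-pool model, $s_t=\theta_t$.

We begin with the optimality conditions of (1). Let $G_k=q_0(u_k)-q_1(v_k)-2\lambda_k(\pi^k-\alpha_k)$.

**Lemma 1.** *The large-pool MFG actions are unique and satisfy*

$$G_k\le0\ \text{ if }\pi^k<1\text{ and }u_k<1,\qquad G_k\ge0\ \text{ if }\pi^k>0\text{ and }v_k<1. \tag{3}$$

*Conversely, a feasible action with $G_k=0$ is optimal.*

The next lemma controls how a change in the pool propagates down the ranking.

**Lemma 2.** *For $s,\tilde s\in(0,1)$, let $\Delta=\tilde s-s$ and $d_k=x_k(\tilde s)-x_k(s)$. Then*

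$$d_k\le\max\{d_{k-1},\ \Delta\, u_k(s),\ \Delta\, v_k(s)\}.$$

*Consequently each $x_k$ is nondecreasing and $1$-Lipschitz, and $\pi^k$ is $(1/c_k)$-Lipschitz.*

When the minority share grows by $\Delta$, minority admissions therefore grow by at most $\Delta$ times the larger of the two group selection rates. At a fixed point of $\pi^W$ both rates equal $C$, so admissions cannot move away from it faster than the pool does. A strict form of this observation gives our first theorem.

**Theorem 1.** *There is a unique $s^\star\in[0,1]$ such that, for every $s\in(0,1)$,*

$$\pi^W(s)=s+\gamma(s)(s^\star-s)\quad\text{for some }\gamma(s)\in(0,1]. \tag{4}$$

*Let $\kappa=\inf\{\gamma(s):s\in\Theta,\ s\ne s^\star\}$.*

*(i) If the distributions have no atoms, $s^\star\in(0,1)$ and $\pi^K(s^\star)\in(0,1)$, then $\gamma(s)<1$ for $s\neq s^\star$.*

*(ii) If $q_0,q_1$ are locally Lipschitz on $(0,1)$, then $\kappa>0$.*

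*(iii) If $q_0,q_1$ are $\ell$-Lipschitz and $s^\star\in(0,1)$, then for $s\ne s^\star$,*

$$\gamma(s)\ge\min\left\{\prod_{k=1}^K\Big(1+\frac{c_k\ell}{2\lambda_ks(1-s)}\Big)^{-1},\ s(1-s)(1-C)\right\}.$$

The two lemmas and the theorem are proved in Appendix A.

**Remark.** Part (ii) applies to every density that is continuous and positive in the interior of its support, including Gaussians. For a common weight $\lambda$, the product in (iii) is at least $\exp(-C\ell/(2\lambda s(1-s)))$, regardless of the number of institutions.

We now state the main convergence result. Let $\theta^\star=[s^\star]_\Theta$.

**Theorem 2.** *(a) In the large-pool model, $\theta_t\to\theta^\star$ monotonically, $\pi_t^k\to\pi^k(\theta^\star)$ for every $k$, and*

$$|\theta_t-\theta^\star|\le e^{-\kappa\sum_{i<t}\eta_i}\,|\theta_0-\theta^\star|.$$

*(b) There is a constant $B$, depending only on the capacities, the weights and the first absolute moments of the scores, such that the following hold in the finite model for every $N\ge2$, with $b_N=B\sqrt{\log N/N}$.*

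- *If $\kappa>0$, then for every $t$,*

$$\mathbb E|\theta_t-\theta^\star|\le e^{-\kappa\sum_{i<t}\eta_i}\,|\theta_0-\theta^\star|+b_N/\kappa. \tag{5}$$

- *If $\sum_t\eta_t^2<\infty$, then $\theta_t$ converges almost surely, and its limit is within $r_N$ of $\theta^\star$. Here $r_N$ is deterministic, $r_N\to0$ as $N\to\infty$, and $r_N\le b_N/\kappa$ when $\kappa>0$.*
- *For all $k$ and $t$, $\ \mathbb E|\pi^k_t-\pi^k(\theta^\star)|\le b_N+\mathbb E|\theta_t-\theta^\star|/c_k$.*

The proof is in Appendix B. An example there shows that a finite pool need not converge to $\alpha$ even for identical distributions, so an error term is necessary. We do not claim that its order is optimal.

To locate the equilibrium, define the *effective target* of institution $k$ as

$$\beta_k=\alpha_k+\frac{q_0(C_k)-q_1(C_k)}{2\lambda_k}.$$

**Theorem 3.** *(i) The equilibrium satisfies $[\min_k\beta_k]_{[0,1]}\le s^\star\le[\max_k\beta_k]_{[0,1]}$.*

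*(ii) Let $\alpha\in(0,1)$. Then $s^\star=\alpha$ and $\pi^k(\alpha)=\alpha$ for all $k$ if and only if $\beta_k=\alpha$ for all $k$.*

*(iii) We have $s^\star>0$ if and only if $q_0(C)>\min_k\{q_1(C_k)-2\lambda_k\alpha_k\}$.*

See Appendix A for the proof.

**Remark.** For identical atomless distributions and a common target $\alpha\in\Theta$, every $\beta_k$ equals $\alpha$. Theorems 1(i), 2(a) and 3(ii) then recover Theorem 2 of Puranik et al. (2024), without requiring decaying steps. They also show exactly what is needed in place of identical distributions: the quantile functions must agree at the $K$ points $C_1,\dots,C_K$. If they do not, each institution can adopt the target $\alpha_k=\alpha+(q_1(C_k)-q_0(C_k))/(2\lambda_k)$. In a large pool, the applicant proportion and all admission proportions then converge to $\alpha$, for any positive weights.

**What happens if the fairness weight is small?** For identical distributions, any positive weight suffices to reach the target. For distinct distributions with common $\lambda$ and $\alpha>0$, Theorem 3(iii) says that $s^\star>0$ exactly when

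$$\lambda>\frac{q_1(C)-q_0(C)}{2\alpha}. \tag{6}$$

Otherwise the minority share of a large pool falls to the floor $\epsilon$ from every starting point. The threshold depends on the total capacity, but not on how that capacity is divided among institutions.

## 4 Variations on the Selection Model

We now vary the applicants' preferences and the number of groups. This section concerns large pools.

**Heterogeneous preferences.** Suppose that each applicant draws a strict ranking of the institutions from a distribution $\nu$, independently of group and score, and prefers any institution to none. Institution $k$ makes offers to the top fraction $u_k$ of group $0$ and the top fraction $v_k$ of group $1$. Applicants accept their best offer. Let $D_k(u)$ be the fraction of a group that enrolls at $k$ under the cutoff vector $u\in[0,1]^K$.

We call $(u,v)$ a *stable outcome* at $s$ if, for every $k$,

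$$sD_k(u)+(1-s)D_k(v)=c_k$$

and (3) holds with $\pi^k=sD_k(u)/c_k$. In words, each institution is full and cannot gain by exchanging marginal applicants of one group for those of the other. Under a common ranking, the MFG outcome is stable by Lemma 1. In each round of (2), any stable outcome may occur.

Preferences are *logit* if there are weights $w_k>0$ such that $k$ is the favorite in a set $S\ni k$ with probability $w_k/\sum_{j\in S}w_j$.

**Theorem 4.** *Stable outcomes exist for every $\nu$ and every $s\in(0,1)$.*

*(a) Let $\nu$ be arbitrary, $q_0=q_1$, and $\alpha_k=\alpha\in\Theta$. Every stable outcome has $\pi^W\in(s,\alpha]$ if $s<\alpha$, and $\pi^W\in[\alpha,s)$ if $s>\alpha$. The pool and all admission proportions converge to $\alpha$.*

*(b) Let $\nu$ be logit, with arbitrary score distributions, weights and targets. All stable outcomes at $s$ have the same value $\pi^W(s)$. Representation (4) and Theorem 1(ii) hold, and $\theta_t$ converges as in Theorem 2(a).*

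*(c) Let $\nu$ and the score distributions be arbitrary, with common $\lambda$ and $\alpha>0$. If (6) fails, every stable outcome has $\pi^W<s$. If (6) holds, every stable outcome at a sufficiently small $s$ has $\pi^W>s$.*

The proof is in Appendix C. For preferences independent of group and score, part (a) answers the question of Puranik et al. (2024): their convergence conclusion does not need a common ranking. Part (c) shows that the survival threshold does not depend on $\nu$ at all. In part (b), however, the logit hypothesis cannot simply be dropped.

**Proposition 1.** *There is an instance with four institutions, two equally likely rankings, targets $\alpha_k\in(0,1)$ and positive score densities on $[0,1]$, which has a differentiable family of stable outcomes with $\pi^W(1/2)=1/2$ and $(\pi^W)'(1/2)>1$.*

**Three groups.** We return to a common ranking, but let the pool $s$, the actions $a$ and the target $\alpha$ be probability vectors over groups $1,2,3$. Each institution maximizes its average score minus $\lambda\|a-\alpha\|^2$. With two groups, agreement of the quantiles at $C_1,\dots,C_K$ guarantees global convergence to $\alpha$. With three groups, it does not even guarantee local stability.

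**Proposition 2.** *Let $K=3$, $c=(0.48,0.04,0.02)$, $\alpha=(1/3,1/3,1/3)$ and $\lambda>0$. There are three positive score densities on $[0,1]$, with equal quantiles at each $C_k$, such that $\pi^k(\alpha)=\alpha$ for all $k$ and the Jacobian of $\pi^W$ at $\alpha$ has a real eigenvalue larger than $1$. Hence $\alpha$ is an unstable fixed point of $s\mapsto s+\eta(\pi^W(s)-s)$ for every $\eta>0$.*

Both propositions are proved in Appendix D.

## 5 Evaluation on Gaussian Score Models

Theorem 3 can be evaluated without simulation. For Gaussian scores, $q_g(p)=\mu_g+\sigma_g\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. We use the two instances with distinct distributions from Puranik et al. (2024).

| | Synthetic data | Law school data |
|---|---|---|
| $(\mu_0,\sigma_0^2)$ | $(4.9,\ 1.1)$ | $(-1.46,\ 2.73)$ |
| $(\mu_1,\sigma_1^2)$ | $(5,\ 1)$ | $(0.79,\ 3.16)$ |
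| Target $\alpha$ | $0.4$ | $0.5$ |
| $C_1,C_2,C_3$ | $0.10,\ 0.15,\ 0.35$ | $0.15,\ 0.25,\ 0.30$ |
| Gaps $q_1(C_k)-q_0(C_k)$, rounded | $0.037,\ 0.049,\ 0.081$ | $2.380,\ 2.335,\ 2.316$ |
| Threshold in (6), rounded | $0.10$ | $2.32$ |
| Interval containing $s^\star$ | $[0.359,0.382]$ at $\lambda=1$ | $[0.103,0.115]$ at $\lambda=3$ |

In the law school instance, bringing the pool within $0.01$ of the target requires $\lambda>115$. In contrast, the adjusted targets, approximately $(0.897,0.889,0.886)$, attain the target at $\lambda=3$.

## 6 Conclusion

With two groups and ranked institutions, positive reinforcement under the MFG policy leads a large pool to a single equilibrium however the score distributions differ, and finite pools track that equilibrium. Score gaps determine where it lies and whether the minority group remains in the pool. Large-pool convergence also survives considerable disagreement among applicants about the institutions.

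Several questions remain open. What is the exact order of the finite-pool error, and does a similar bound hold under heterogeneous preferences? Which preference distributions guarantee a unique equilibrium? Is there a decentralized policy that is stable for any number of groups?

## References

- Azevedo, E. M. and Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5).
- Çelebi, O. and Flynn, J. P. (2023). Adaptive priority mechanisms. Working paper.
- Hashimoto, T., Srivastava, M., Namkoong, H., and Liang, P. (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.
- Jabbari, S. and Wang, C. (2026). Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.
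- Kapur, M. (2021). Characterizing nonatomic admissions markets. Preprint.
- Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Liu, L. T., Dean, S., Rolf, E., Simchowitz, M., and Hardt, M. (2018). Delayed impact of fair machine learning. *ICML*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3).
- Mouzannar, H., Ohannessian, M. I., and Srebro, N. (2019). From fair decision making to social equality. *ACM Conference on Fairness, Accountability, and Transparency*.
- Pokharel, G., Sen, D., Das, S., and Ziani, J. (2025). Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478.
- Puranik, B., Guldogan, O., Madhow, U., and Pedarsani, R. (2024). Long-term fairness in sequential multi-agent selection with positive reinforcement. *IEEE Journal on Selected Areas in Information Theory*. arXiv:2407.07350.
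- Puranik, B., Madhow, U., and Pedarsani, R. (2022). A dynamic decision-making framework promoting long-term fairness. *AIES*.
- Topkis, D. M. (1998). *Supermodularity and Complementarity*. Princeton University Press.
- Zhang, X., Tu, R., Liu, Y., Liu, M., Kjellström, H., Zhang, K., and Zhang, C. (2020). How do fair decisions fare in long-term qualification? *NeurIPS*.

# Appendices

## A Equilibrium of the MFG policy

Exchanging the groups replaces $s,\pi^k,\alpha_k$ by $1-s,1-\pi^k,1-\alpha_k$. We refer to this as symmetry.

**Proof of Lemma 1.** The feasible actions form a compact interval, which is nonempty because $C_k<1$. The utility (1) is continuous, and its derivative $q_0(u)-q_1(v)-2\lambda_k(a-\alpha_k)$ is strictly decreasing in $a$. This gives uniqueness and the converse statement. If $\pi^k<1$ and $u_k<1$, the action can be increased. Also $v_k>0$, so $G_k\in(-\infty,\infty]$ is well defined and equals the right derivative. Hence $G_k\le0$. The other condition follows by symmetry. ∎

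Consider two pools $s$ and $\tilde s$, and mark quantities at $\tilde s$ with a tilde. Suppose that $\tilde\pi^k>\pi^k$, $u_k<1$ and $\tilde v_k<1$. Then (3) gives $G_k\le0\le\tilde G_k$. All four quantiles involved are therefore finite, and

$$0<2\lambda_k(\tilde\pi^k-\pi^k)\le[q_0(\tilde u_k)-q_0(u_k)]+[q_1(v_k)-q_1(\tilde v_k)]. \tag{7}$$

In particular, under these three hypotheses we cannot have both $\tilde u_k\ge u_k$ and $\tilde v_k\le v_k$.

**Proof of Lemma 2.** The definitions give

$$\tilde u_k-u_k=\frac{d_k-\Delta\, u_k}{\tilde s},\qquad v_k-\tilde v_k=\frac{d_k-\Delta\, v_k}{1-\tilde s},\qquad \tilde\pi^k-\pi^k=\frac{d_k-d_{k-1}}{c_k}. \tag{8}$$

If the claimed inequality failed, all three differences would be positive. Then $u_k<1$ and $\tilde v_k<1$, and (7) is contradicted.

Since $d_0=0$, induction gives $d_k\le0$ when $\Delta\le0$, and $d_k\le\Delta$ when $\Delta\ge0$. So $x_k$ is nondecreasing and $1$-Lipschitz. Finally, $d_k$ and $d_{k-1}$ both lie between $0$ and $\Delta$, so $|d_k-d_{k-1}|\le|\Delta|$. ∎

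**Proof of Theorem 1.** The drift $h(s)=\pi^W(s)-s$ is continuous by Lemma 2. If it has no zero in $(0,1)$, take $s^\star=0$ when $h<0$ and $s^\star=1$ when $h>0$. Then (4) follows from $0\le\pi^W\le1$.

Otherwise let $s=s^\star$ be a zero. Then $u_K=v_K=C$, so $u_k,v_k\le C<1$ for every $k$. By symmetry it suffices to prove (4) at a point $\tilde s>s$. Put $e_k=C\Delta-d_k$, so that $e_0=C\Delta>0$ and $e_K=C(\tilde s-\pi^W(\tilde s))$. By (8),

$$\tilde u_k\ge u_k-\frac{e_k}{\tilde s},\qquad \tilde v_k\le v_k+\frac{e_k}{1-\tilde s}. \tag{9}$$

If $e_k\le0<e_{k-1}$, then $\tilde\pi^k>\pi^k$, $\tilde u_k\ge u_k$ and $\tilde v_k\le v_k<1$, contradicting (7). Hence every $e_k$ is positive. Also $e_K\le C\Delta$, because $d_K\ge0$. This proves (4) with $\gamma(\tilde s)=e_K/(C\Delta)$. The sign of $h$ determines $s^\star$, which is therefore unique.

*(i)* If $\gamma(\tilde s)=1$, then $d_K=0\le d_{K-1}$. By (8), $\tilde\pi^K\le\pi^K<1$ and $\tilde u_K<C<\tilde v_K$. Without atoms the quantile functions are strictly decreasing, so $\tilde G_K>G_K$. But (3) gives $G_K=0$ and $\tilde G_K\le0$, a contradiction.

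*(iii)* If $\tilde v_K=1$, then $1-\tilde s=C(1-\pi^W(\tilde s))$. This gives $\gamma(\tilde s)=(1-\tilde s)(1-C)/(C\Delta)\ge\tilde s(1-\tilde s)(1-C)$. Otherwise $\tilde v_k<1$ for all $k$, and we claim that

$$e_{k-1}-e_k\le\frac{c_k\ell}{2\lambda_k\tilde s(1-\tilde s)}\,e_k. \tag{10}$$

The left side equals $c_k(\tilde\pi^k-\pi^k)$, so the claim is trivial unless $\tilde\pi^k>\pi^k$. In that case (7) applies. By (9), its two brackets are at most $\ell e_k/\tilde s$ and $\ell e_k/(1-\tilde s)$, which proves (10). Iterating (10) bounds $\gamma(\tilde s)=e_K/e_0$ below by the stated product.

*(ii)* The function $\gamma$ is continuous and positive away from $s^\star$. By compactness and symmetry, it suffices to bound it below as $\tilde s\downarrow s^\star\in\Theta$. For $\tilde s$ close to $s^\star$, the pair $(\tilde u_k,\tilde v_k)$ is close to $(u_k,v_k)$, and $\tilde v_k<1$.

Consider an index with $\tilde\pi^k>\pi^k$. Then $0<v_k\le C$, so $q_1$ is Lipschitz near $v_k$. If $u_k>0$, then $q_0$ is Lipschitz near $u_k$. If $u_k=0$, the first bracket in (7) is nonpositive. Thus (10) holds near $s^\star$ with some finite $\ell$, and iterating it gives a positive lower bound. ∎

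**Proof of Theorem 3.** *(i)* Let $s\in(0,1)$ with $s<\min_k\beta_k$. Suppose that $x_{k-1}\ge sC_{k-1}$, as holds for $k=1$ with $C_0=0$, but that $x_k\le sC_k$. Then $\pi^k\le s<1$ and $u_k\le C_k\le v_k$. By (3),

$$2\lambda_k(\pi^k-\alpha_k)\ge q_0(u_k)-q_1(v_k)\ge q_0(C_k)-q_1(C_k).$$

So $\pi^k\ge\beta_k>s$, a contradiction. By induction $x_K>sC$, and (4) gives $s^\star>s$. This proves the lower bound, and the upper bound follows by symmetry.

*(ii)* At $s=\alpha$, suppose the first $k-1$ institutions choose $\alpha$. The action $\alpha$ is then interior for institution $k$. It gives $u_k=v_k=C_k$ and $G_k=2\lambda_k(\beta_k-\alpha)$, so it is optimal exactly when $\beta_k=\alpha$. By induction, all institutions choose $\alpha$ exactly when all $\beta_k=\alpha$. In that case $\pi^W(\alpha)=\alpha$, so $s^\star=\alpha$.

*(iii)* If $s^\star>0$, take $s\in(0,s^\star)$ and let $j$ be the last institution with $\pi^j>0$. Then $x_j=x_K>sC$, so $u_j>C$ and $v_j<C_j$. By (3),

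$$q_0(C)\ge q_0(u_j)\ge q_1(v_j)+2\lambda_j(\pi^j-\alpha_j)>q_1(C_j)-2\lambda_j\alpha_j.$$

If $s^\star=0$, then $u_k\le u_K<C$ for all $s$ and $k$. For small $s$ we also have $\pi^k\le s/c_k<1$, so (3) gives $q_0(C)\le q_1(v_k)+2\lambda_k(\pi^k-\alpha_k)$. As $s\to0$, we have $v_k\to C_k$ and $\pi^k\to0$. Hence $q_0(C)\le q_1(C_k)-2\lambda_k\alpha_k$ for every $k$. ∎

## B Proof details for convergence of large and finite pools

### B.1 A technical lemma

**Lemma 3.** *There is a constant $B$ as in Theorem 2 such that, for all $N\ge2$ and $\theta\in\Theta$,*

$$\mathbb E\Big[|s_t-\theta|+\max_k|\pi_t^k-\pi^k(\theta)|\ \Big|\ \theta_t=\theta\Big]\le b_N.$$

**Proof.** The left side is at most $2$, so by enlarging $B$ we may assume that $N$ is large. We drop the index $t$ from the group sizes. Put $\rho=\sqrt{\log N/N}$, $\delta=5\rho$ and $M=\max_g\int_0^1|q_g|$.

*Step 1: group sizes.* A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbb P(|Z-\mu|\ge y)\le2\exp(-y^2/(2\mu+2y/3))$. Hence, with probability at least $1-4/N$,

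$$|N^0-\theta N|\le2\rho N,\qquad |N^1-(1-\theta)N|\le2\rho N. \tag{11}$$

Condition on group sizes satisfying (11), and let $A_k$ be the number of seats at institution $k$. For large $N$, we have $N^g\le2N$ and $1/A_k\le\delta$. Each of $|s_t-\theta|$, $|A_k/N-c_k|$ and $|\sum_{j\le k}A_j/N-C_k|$ is also at most $\delta$.

*Step 2: order statistics.* Let $m=N^g$. Let $Y_i^g$ be the $i$-th highest score in group $g$, or its expectation, according to the version of the policy. We claim that, with probability at least $1-2N^{-4}$, for all $1\le i\le m$ and $p\in[0,1]$,

$$i\ge mp+3\rho N\ \Rightarrow\ Y_i^g\le q_g(p)+\delta,\qquad i\le mp-3\rho N\ \Rightarrow\ Y_i^g\ge q_g(p)-\delta. \tag{12}$$

Write the ordered scores as $q_g(U_{(i)})$, where $U_{(1)}<\dots<U_{(m)}$ are uniform order statistics. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\max_i|U_{(i)}-i/m|>y)\le2e^{-2my^2}$. Taking $y=2\rho N/m$ proves the claim for realized scores.

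For expected scores, suppose $i\ge mp+3\rho N$, with $p>0$ since the case $p=0$ is trivial. The density of $U_{(i)}$ at $r$ is $m\,\mathbb P(\mathrm{Bin}(m-1,r)=i-1)$. For $r\le p$, the value $i-1$ exceeds the binomial mean by at least $2\rho N$. By the inequality of Hoeffding (1963), the density is then at most $m\exp(-2(2\rho N)^2/(m-1))\le2N^{-3}$. Since $i\le m$, we have $1-p\ge\rho$, and so $-q_g(p)\le M/(1-p)\le M/\rho$. Therefore

$$Y_i^g-q_g(p)\le2N^{-3}\int_0^p\big(q_g(r)-q_g(p)\big)\,dr\le2N^{-3}(M+M/\rho)\le\delta.$$

The second implication follows in the same way, by integrating over $r\ge p$ and using $p\ge\rho$ and $q_g(p)\le M/p$.

*Step 3: admissions.* Assume (11), and (12) for both groups. Write $\hat\pi^k$ for the finite-pool action, and $\pi^k,u_k,v_k$ for the large-pool quantities at $\theta$. Let $i_k$ and $j_k$ count the applicants from groups $0$ and $1$ admitted by the first $k$ institutions. Set

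$$E_k^0=i_k/N-\theta u_k,\qquad E_k^1=j_k/N-(1-\theta)v_k.$$

Step 1 gives $|E^0_k+E^1_k|\le\delta$. With $D=4+1/\min_k\lambda_k$, we prove by induction that $|E_k^g|\le kD\delta$ for both groups. This is clear for $k=0$. For the inductive step, it suffices to show $E^g_k\le(kD-1)\delta$ for both groups, and by symmetry we treat $g=0$.

Suppose $E_k^0>(kD-1)\delta$. Then

$$c_k\hat\pi^k+\delta\ge(i_k-i_{k-1})/N>c_k\pi^k+(D-1)\delta,$$

so $\hat\pi^k-\pi^k>(D-2)\delta$. In particular $\hat\pi^k>0$ and $\pi^k<1$. Moreover $E_k^0>\delta$ and $E^1_k<-2\delta$. Together with (11), these give

$$i_k\ge N^0u_k+3\rho N,\qquad j_k+1\le N^1v_k-3\rho N.$$

Thus $u_k<1$, and a majority applicant remains available to institution $k$. Replacing its last minority admit by the next majority applicant cannot increase its utility. This gives the first inequality below, and (12) and (3) give the other two:

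$$\begin{aligned}2\lambda_k(\hat\pi^k-\alpha_k)-\frac{\lambda_k}{A_k}&\le Y^0_{i_k}-Y^1_{j_k+1}\\&\le q_0(u_k)-q_1(v_k)+2\delta\\&\le2\lambda_k(\pi^k-\alpha_k)+2\delta.\end{aligned}$$

Hence $\hat\pi^k-\pi^k\le(1+1/\lambda_k)\delta<(D-2)\delta$, a contradiction. This completes the induction.

It follows that $|\hat\pi^k-\pi^k|\le(2KD+1)\delta/c_k$ for all $k$, outside an event of probability $O(1/N)$. Taking expectations proves the lemma. ∎

### B.2 Proof of Theorem 2

*(a)* Let $h(\theta)=\pi^W(\theta)-\theta$. By (4), the point $\theta+\eta h(\theta)$ lies between $\theta$ and $s^\star$ for $\eta\in[0,1]$, and $|h(\theta)|\ge\kappa|\theta-\theta^\star|$ on $\Theta$. Thus, for $\theta\in\Theta$,

$$\big|[\theta+\eta h(\theta)]_\Theta-\theta^\star\big|=\max\{0,\ |\theta-\theta^\star|-\eta|h(\theta)|\}\le(1-\kappa\eta)|\theta-\theta^\star|. \tag{13}$$

So $\theta_t$ moves monotonically toward $\theta^\star$, at the stated rate. If its limit $\theta_\infty$ differed from $\theta^\star$, then (13) would give $\sum_t\eta_t|h(\theta_t)|<\infty$. This is impossible, since $h(\theta_t)\to h(\theta_\infty)\ne0$. Convergence of the actions follows from Lemma 2.

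*(b)* Write $\pi^W_t-s_t=h(\theta_t)+\xi_t$. Lemma 3 gives $\mathbb E[|\xi_t|\mid\theta_t]\le b_N$. Projection is nonexpansive, so (13) implies

$$\mathbb E|\theta_{t+1}-\theta^\star|\le(1-\kappa\eta_t)\,\mathbb E|\theta_t-\theta^\star|+\eta_tb_N.$$

Subtracting $b_N/\kappa$ and iterating proves (5). The bound on the actions follows from Lemmas 2 and 3.

Now let $\sum_t\eta_t^2<\infty$, and define $H(\theta)=\mathbb E[\pi_t^W-s_t\mid\theta_t=\theta]$. Then $|H-h|\le b_N$. The function $H$ is continuous, since $\theta$ enters only through the Poisson laws, which are continuous in total variation. The variables $\zeta_t=\pi_t^W-s_t-H(\theta_t)$ are bounded martingale differences, so $\sum_t\eta_t\zeta_t$ converges almost surely. Fix a path on which it converges, and note that $|\theta_{t+1}-\theta_t|\le\eta_t\to0$.

Suppose $\liminf\theta_t<\limsup\theta_t$. By continuity, there is an interval $[a,b]$ with $a<b$, strictly between these limits, on which $H\ge0$ throughout or $H\le0$ throughout. Assume the former, as the other case is symmetric. The path crosses $[a,b]$ downward infinitely often. Hence there are arbitrarily late times $t<t'$ with $\theta_t\ge(a+b)/2$, $\theta_{t'}<a$, and $\theta_i\in[a,b]$ for $t\le i<t'$. No projection occurs during a late crossing, so

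$$\sum_{i=t}^{t'-1}\eta_i\zeta_i\le\theta_{t'}-\theta_t<-(b-a)/2.$$

This contradicts convergence of the series. Therefore $\theta_t$ has a limit $\theta_\infty$.

If $\theta_\infty<1-\epsilon$, then eventually $\theta_{t+1}\ge\theta_t+\eta_tH(\theta_t)+\eta_t\zeta_t$, and summing forces $H(\theta_\infty)\le0$. Similarly, $\theta_\infty>\epsilon$ forces $H(\theta_\infty)\ge0$. If $\theta_\infty<\theta^\star$, we obtain $0<h(\theta_\infty)\le b_N$. If $\theta_\infty>\theta^\star$, we obtain $-b_N\le h(\theta_\infty)<0$. Thus

$$|\theta_\infty-\theta^\star|\le r_N:=\sup\{|\theta-\theta^\star|:\theta\in\Theta,\ |h(\theta)|\le b_N\},$$

where $\sup\emptyset=0$. Since $h$ is continuous and has no zero in $\Theta\setminus\{\theta^\star\}$, we have $r_N\to0$. The bound $r_N\le b_N/\kappa$ follows from $|h(\theta)|\ge\kappa|\theta-\theta^\star|$. ∎

**Remark.** To see that an error term is needed, fix $N$. Take $K=1$, uniform scores on $[0,1]$ for both groups, $\epsilon<\alpha<1/2$ and $\lambda(1-2\alpha)>1$. A single seat then goes to a majority applicant whenever there is one. Given $n\ge2$ applicants and one seat, the mean drift is therefore $\theta^n-\theta\le-\epsilon(1-\epsilon)$. As $c_1\to0$, the probability of two or more seats becomes negligible relative to that of exactly one. For small $c_1$ we thus have $H<0$ on $\Theta$. With square-summable steps, the proof above gives $\theta_t\to\epsilon\neq\alpha$ almost surely.

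## C Heterogeneous preferences

We prove Theorem 4. Since $\sum_kD_k(u)=\max_ku_k$, every stable outcome satisfies

$$\begin{aligned}c_k(\pi^k-s)&=s(1-s)\big(D_k(u)-D_k(v)\big),\\ C(\pi^W-s)&=s(1-s)\big(\max_ku_k-\max_kv_k\big).\end{aligned} \tag{14}$$

No institution has $u_k=v_k=1$, since everyone would then enroll. Stability is preserved under limits of $(\nu,s,u,v)$ with limiting $s\in(0,1)$. Indeed, demand is continuous, the hypotheses in (3) are open conditions, and under them $G_k$ is continuous with values in the extended reals.

*Existence.* First suppose that every institution is ranked first with positive probability. Fix the cutoffs of all institutions other than $k$. The enrollment $f(u_k,v_k)=sD_k(u)+(1-s)D_k(v)$ is continuous and strictly increasing in each argument, and $f(0,0)=0$. Define the response of institution $k$ by requiring

$$f(u_k,v_k)=\min\{c_k,f(1,1)\},$$

together with $G_k\le0$ if $u_k<1$ and $v_k>0$, and $G_k\ge0$ if $u_k>0$ and $v_k<1$.

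If $f(1,1)\le c_k$, the only solution is $(1,1)$. Otherwise the level set is an arc along which $u_k$ increases, $v_k$ decreases, and $G_k$ decreases strictly and continuously. The conditions require $G_k\le0$ at its first endpoint, $G_k=0$ at an interior point, or $G_k\ge0$ at its last endpoint. Exactly one point qualifies. The response has a closed graph and compact range, so it is continuous.

Brouwer's theorem gives a joint fixed point, at which total enrollment is at most $C<1$. No response there equals $(1,1)$, so every institution is full and the outcome is stable. For general $\nu$, mix it with a vanishing proportion of uniformly random rankings and take a convergent subsequence.

*(a)* Let $s\le\alpha$ and $S=\{k:u_k\le v_k\}$. For $k\in S$ we have $u_k<1$, so either $\pi^k=1$ or $G_k\le0$. In both cases $\pi^k\ge\alpha$. For $k\notin S$ we have $v_k<1$, and the same reasoning gives $\pi^k\le\alpha$.

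Changing the cutoffs from $u$ to $v$ can only add offers from $S$ and remove offers from outside $S$. Hence $\sum_{k\in S}D_k(u)\le\sum_{k\in S}D_k(v)$, and (14) gives $\sum_{k\in S}c_k(\pi^k-s)\le0$.

If $s<\alpha$, this forces $S=\emptyset$. Then $\max_ku_k>\max_kv_k$, and so $s<\pi^W\le\alpha$. The case $s>\alpha$ is symmetric. If $s=\alpha$, it forces $\pi^k\le\alpha$ for all $k$, and symmetry gives $\pi^k=\alpha$.

It follows that $\theta_t$ is monotone and $\sum_t\eta_t|\pi_t^W-\theta_t|<\infty$. Along a subsequence, the drift tends to zero and the cutoffs converge. The limit is a stable outcome at $\theta_\infty$ with zero drift, so $\theta_\infty=\alpha$. Every limit point of the outcomes is then stable at $\alpha$, which gives $\pi_t^k\to\alpha$.

*(b)* Normalize $\sum_kw_k=1$ and put $W(p)=\sum_{j:u_j\ge p}w_j$. Then $D_k(u)=w_k\int_0^{u_k}dp/W(p)$. Define

$$\tau_k(z)=\sum_jw_j\min\{z_j/w_j,\ z_k/w_k\}.$$

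We have $\tau_k(D(u))=\sum_jw_j\int_0^{\min(u_j,u_k)}dp/W(p)=u_k$. With $z_k=c_k\pi^k$, homogeneity gives

$$su_k=\tau_k(z),\qquad(1-s)v_k=\tau_k(c-z).$$

Take stable outcomes at $s$ and $\tilde s=s+\Delta$, and suppose $d=\sum_j(\tilde z_j-z_j)>0$. Choose $k$ maximizing $(\tilde z_k-z_k)/w_k$. Then $\tilde z_k-z_k\ge w_kd>0$. In passing from $z$ to $\tilde z$, both arguments of the $j$-th minimum in $\tau_k$ change by at least $(\tilde z_j-z_j)/w_j$. The same holds in passing from $c-\tilde z$ to $c-z$. Therefore $\tau_k(\tilde z)-\tau_k(z)\ge d$ and $\tau_k(c-z)-\tau_k(c-\tilde z)\ge d$. This gives an analogue of (8):

$$\tilde u_k-u_k\ge\frac{d-\Delta\, u_k}{\tilde s},\qquad v_k-\tilde v_k\ge\frac{d-\Delta\, v_k}{1-\tilde s},\qquad\tilde\pi^k-\pi^k\ge\frac{w_kd}{c_k}>0. \tag{15}$$

Inequality (7) used only (3), so it applies here and yields $d\le\max\{\Delta\, u_k,\Delta\, v_k\}$. Thus $d>0$ requires $d\le\Delta$. It follows that $\pi^W$ is single-valued, nondecreasing and Lipschitz.

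If $\pi^W$ has no fixed point in $(0,1)$, then (4) holds with $s^\star\in\{0,1\}$ as before. Otherwise fix a stable outcome at a fixed point $s=s^\star$, where all cutoffs are at most $C$. Let $\tilde s>s$ and $e=C\Delta-d$. If $d=0$, then $\gamma(\tilde s)=1$. If $d>0$, then (15) gives (9) with $e$ in place of $e_k$, and $e\le0$ would contradict (7). This proves (4) with $\gamma(\tilde s)=e/(d+e)$, the other side following by symmetry.

Suppose the quantile functions are locally Lipschitz, $d>0$ and $\Delta$ is small. Then $0<e\le C\Delta$, $\tilde v_k<1$, and $v_k>0$. By (9) and monotonicity of the quantiles, the brackets in (7) are at most $\ell e/\tilde s$ and $\ell e/(1-\tilde s)$ for a constant $\ell$, the first being nonpositive if $u_k=0$. Hence

$$\frac{2\lambda_kw_k}{c_k}\,d\le\frac{\ell e}{\tilde s(1-\tilde s)}.$$

So $\gamma$ is bounded below near $s^\star$, and $\kappa>0$. The convergence of $\theta_t$ in Theorem 2(a) used only (4) and continuity of $\pi^W$.

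*(c)* Let $\beta=\alpha+(q_0(C)-q_1(C))/(2\lambda)$, so that (6) means $\beta>0$. Suppose $\pi^W\ge s$. By (14) and $C=s\max_ku_k+(1-s)\max_kv_k$, we have $\max_ku_k\ge C\ge\max_kv_k$. Some institution $k$ attaining the largest minority cutoff has $\pi^k>0$, because the minority applicants who just meet that cutoff enroll somewhere. For this institution, (3) gives

$$2\lambda(\pi^k-\alpha)\le q_0(u_k)-q_1(v_k)\le q_0(C)-q_1(C).$$

Thus $0<\pi^k\le\beta$, which proves the first claim. By symmetry, $\pi^W\le s$ implies $\pi^k\ge\beta$ for some $k$, and then $Cs\ge c_k\beta$. So $\pi^W>s$ whenever $s<\beta\min_kc_k/C$. ∎

## D Unstable equilibria

Both constructions use continuous, strictly decreasing, piecewise linear quantile functions with $q(0)=1$ and $q(1)=0$. These correspond to positive densities on $[0,1]$. At finitely many interior points $p$, we may prescribe $q(p)=1-p$ together with any negative slope in a small neighborhood.

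**Proof of Proposition 1.** Use the rankings $1\succ2\succ3\succ4$ and $2\succ4\succ3\succ1$. At $s=1/2$, take

$$u=(0.1,\ 0.3,\ 0.5,\ 0.45),\qquad v=(0.2,\ 0.1,\ 0.45,\ 0.5).$$

Then $D(u)=(0.05,0.25,0.125,0.075)$ and $D(v)=(0.1,0.05,0.125,0.225)$. Set $c=(D(u)+D(v))/2$. This gives $C=1/2$, actions $(1/3,5/6,1/2,1/4)$, and $\pi^W=1/2$.

Prescribe $q_0(u_k)=1-u_k$ and $q_1(v_k)=1-v_k$. With $\lambda_k=1$ and $\alpha_k=\pi^k-(v_k-u_k)/2\in(0,1)$, every $G_k$ vanishes, so the outcome is stable. Give $q_0$ slope $-L$ near $u_1,u_2,u_4$, and give $q_1$ slope $-L$ near $v_3$. Use slope $-1$ at the other four cutoffs.

Let $z_k=c_k\pi^k$ and $\bar z=c-z$. Near this outcome, the enrollment equations are equivalent to

$$\begin{aligned}su&=\Big(2z_1,\ z_1+z_2,\ \sum_jz_j,\ z_1+z_2+2z_4\Big),\\(1-s)v&=\Big(2\bar z_1,\ 2\bar z_2,\ 2\bar z_1+2\bar z_3,\ \sum_j\bar z_j\Big).\end{aligned}$$

On the prescribed linear pieces, the equations $G_k/L=0$ are linear in $z$, with coefficients smooth in $(s,1/L)$. At $1/L=0$ they say that $u_1,u_2,u_4,v_3$ keep their initial values. This system is nonsingular, with solution

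$$z_1=0.05s,\qquad z_2=0.25s,\qquad z_4=0.075s,\qquad z_1+z_3=0.2-0.225(1-s).$$

Here $\frac{d}{ds}\sum_kz_k/C=0.55/0.5=1.1$. For large $L$ the system remains nonsingular, and this derivative at $s=1/2$ exceeds $1$. Its solution passes through the initial outcome. For $s$ near $1/2$, it therefore stays on the prescribed pieces and gives stable outcomes. ∎

**Proof of Proposition 2.** Prescribe $q_g(C_k)=1-C_k$ with local slope $-\sigma_{k,g}$, where $\sigma_{k,k}=L$ and $\sigma_{k,g}=1/L$ for $g\ne k$. Let $V\subset\mathbb R^3$ be the plane of vectors with zero sum, and $P$ the orthogonal projection onto $V$. Put $y_k=\sum_{j\le k}c_j(\pi^j-s)\in V$, with $y_0=0$. The first $k$ institutions take a fraction $C_k+y_{k,g}/s_g$ of group $g$.

On the prescribed linear pieces, the interior first-order condition of institution $k$ is

$$-P\,\mathrm{diag}(\sigma_{k,g}/s_g)\,y_k=2\lambda(\pi^k-\alpha).$$

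Since $\pi^k=s+(y_k-y_{k-1})/c_k$, its solution is

$$y_k=M_k(s)\big(y_{k-1}+c_k(\alpha-s)\big),\qquad M_k(s)=\Big(I+\frac{c_k}{2\lambda}P\,\mathrm{diag}(\sigma_{k,g}/s_g)\Big)^{-1}.$$

The inverse is taken on $V$, where the operator is symmetric and at least $I$. Thus $y_k=O(\|s-\alpha\|)$. For $s$ near $\alpha$, this solution is interior and lies on the prescribed pieces, so by strict concavity it is the MFG action. In particular $\pi^k(\alpha)=\alpha$. Since $\pi^W-s=y_3/C$, the Jacobian of $\pi^W$ at $\alpha$ is $I-T/C$, where

$$T=c_1M_3M_2M_1+c_2M_3M_2+c_3M_3,\qquad M_k=M_k(\alpha).$$

Let $n_k$ be the projection onto $V$ of the $k$-th coordinate vector. Then $M_k^{-1}=I+\frac{3c_kL}{2\lambda}n_kn_k^\top+O(1/L)$. As $L\to\infty$, the operator $M_k$ therefore tends to the orthogonal projection onto the line in $V$ whose $k$-th coordinate is zero. These lines are spanned by the unit vectors

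$$\tfrac1{\sqrt2}(0,1,-1),\qquad\tfrac1{\sqrt2}(-1,0,1),\qquad\tfrac1{\sqrt2}(1,-1,0),$$

whose pairwise inner products equal $-1/2$. The limit of $T$ thus has rank at most one and trace

$$-\frac{c_1}8+\frac{c_2}4+c_3=-0.03.$$

Its eigenvalues are $0$ and $-0.03$. They are simple, so for large $L$ the operator $T$ has a real negative eigenvalue. Hence $I-T/C$ has a real eigenvalue larger than $1$, and so does the Jacobian $I-\eta T/C$ of the update, for every $\eta>0$. ∎
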